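\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
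\setlist[enumerate]{label=(\roman*)}
\allowdisplaybreaks

\title{Non-existence of zeros of the backpropagation gradient\\ in the training of deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Artificial neural networks (ANNs) with the rectified linear unit (ReLU) activation are trained with the generalized gradient that backpropagation computes. This generalized gradient is known to equal the true gradient wherever the objective function is continuously differentiable. We show that, in regression with noisy labels, that region contains no critical point which fits the data well, and that the generalized gradient cannot be driven to zero. We consider teacher--student networks of any depth with Gaussian inputs of dimension about $D$, Gaussian label noise of any positive variance, and a sample size $n$ between a constant multiple of $D$ and $e^{cD}$. With probability at least $1-e^{-cD}$, the generalized gradient has norm at least $cD/n$ at every bounded parameter vector whose training loss is close to the noise level or below it. Every Clarke critical point among these parameter vectors has at least $cD/\log(n/D)$ training inputs exactly on a kink of the activation function. The order $D/n$ is optimal up to the factor $\log(n/D)$. The proof combines an exact identity for the Gibbs measure of the training loss, which forces the label noise to accumulate at the kinks, with a volume argument which shows that it cannot do so at a zero.
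\end{abstract}

\tableofcontents

\section{Introduction}

Gradient based training is usually described as a search for a zero of the gradient of the objective function. Stopping rules test the norm of the gradient, and many convergence theorems assert that this norm tends to zero. For artificial neural networks (ANNs) with the rectified linear unit (ReLU) activation $x\mapsto\max\{x,0\}$ the objective function is not differentiable, and software libraries use the output $\cG$ of backpropagation in place of the gradient. Dereich, Do, Jentzen, and Weber \cite{DDJW} characterize $\cG$ as a limit of gradients of smoothed networks. They prove that it is always a limiting Fr\'echet subgradient and that it is the true gradient on every open set on which the objective function is continuously differentiable.

This leaves open whether training can end in such an open set and, more generally, whether $\cG$ can become small near the minimizers. One might expect so when the sample is large. The kinks form a null set, a single data point carries little weight, and for smooth losses every non-degenerate minimizer of the true risk has a zero of the empirical gradient nearby \cite{MBM}. We prove that the answer is negative in the standard teacher--student model. Throughout, $|\cdot|$ denotes the Euclidean norm of vectors and the Frobenius norm of matrices, and $\|\cdot\|$ denotes the operator norm.

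\begin{theorem}\label{main}
Let $L\ge2$, $\ell_1,\dots,\ell_L\in\N$, $m=\ell_1$, $\sigma,M\in(0,\infty)$, and assume $\ell_L=1$. For every $\ell_0\in\N$ and every parameter vector $\theta=(B_k,b_k)_{k=1}^L$ with $B_k\in\R^{\ell_k\times\ell_{k-1}}$, $b_k\in\R^{\ell_k}$ let
\begin{equation}\label{net}
\cN^{1,\theta}(x)=B_1x+b_1,\qquad \cN^{k+1,\theta}(x)=B_{k+1}\max\{\cN^{k,\theta}(x),0\}+b_{k+1},\qquad x\in\R^{\ell_0}.
\end{equation}
Let $\vartheta_*$ be a parameter vector with $\ell_0=m$ and $|\vartheta_*|<M$, let $F_*=\cN^{L,\vartheta_*}$, and assume that there is no $v\in\R^m\setminus\{0\}$ such that $F_*$ is constant on all lines parallel to $v$. Then there exist $\varepsilon,c\in(0,1)$ such that the following holds for all $D,n\in\N$ with $D/c\le n\le e^{cD}$.

Let $(Z_i,X_i,\xi_i)$, $1\le i\le n$, be independent standard normal vectors in $\R^m\times\R^D\times\R$, let $Y_i=F_*(Z_i)+\sigma\xi_i$, for parameter vectors with $\ell_0=m+D$ let
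\[
\cL(\theta)=\frac1{2n}\sum_{i=1}^n\bigl(\cN^{L,\theta}(Z_i,X_i)-Y_i\bigr)^2,\qquad \Theta=\Bigl\{\theta\colon |\theta|<M,\ \cL(\theta)<\frac{\sigma^2}2+\varepsilon\Bigr\},
\]
and let $\cG$ be the backpropagation gradient \eqref{G} of $\cL$. Then, with probability at least $1-e^{-cD}$,
\begin{enumerate}
\item every $\theta\in\Theta$ satisfies
\[
|\cG(\theta)|\ge c\,\frac Dn,
\]
\item for every Clarke critical point $\theta\in\Theta$ of $\cL$ there are at least $cD/\log(n/D)$ indices $i$ for which some hidden neuron has preactivation exactly $0$ at $(Z_i,X_i)$, and $\cL$ is not continuously differentiable on any neighborhood of $\theta$, and
\item in the case $L=2$ there exists a local minimizer $\theta\in\Theta$ of $\cL$ with $|\cG(\theta)|\le c^{-1}\frac Dn\log\frac nD$.
\end{enumerate}
\end{theorem}

We now explain the objects in Theorem~\ref{main}. The preactivations of the hidden neurons are the coordinates of $\cN^{1,\theta},\dots,\cN^{L-1,\theta}$. An \emph{activation pattern} $\tau$ assigns $0$ or $1$ to each hidden neuron. Let $\cN^{k,\theta}_\tau$ be obtained from \eqref{net} by replacing each ReLU with multiplication by the corresponding entry of $\tau$. This function is affine in the input and polynomial in $\theta$. If $\tau_i(\theta)$ indicates the hidden neurons with strictly positive preactivation at $(Z_i,X_i)$, then
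\begin{equation}\label{G}
\cG(\theta)=\frac1n\sum_{i=1}^n\bigl(\cN^{L,\theta}(Z_i,X_i)-Y_i\bigr)\,\nabla_\theta\cN_\tau^{L,\theta}(Z_i,X_i)\Big|_{\tau=\tau_i(\theta)}.
\end{equation}
By the formulas in \cite[Section 2.3]{DDJW}, this is the generalized gradient of \cite[Theorem 1.1]{DDJW} for the empirical measure and the usual convention that the ReLU has derivative $0$ at $0$. A Clarke critical point is a point whose Clarke subdifferential \cite{Clarke} contains $0$. Every local minimizer is one.

The function $F_*$ is the teacher. The first layer of a teacher in $\R^{m+D}$ sees at most $m$ directions, so by rotation invariance there is no loss in letting them be the first $m$ coordinates. The assumption on $F_*$ says that it depends on all $m$ of them. For $L=2$ this means that $B_1$ is invertible and the outer weights are non-zero. For every depth it holds, for instance, when $B_1$ is invertible and the later weights and biases are positive. No identifiability of the parameters is assumed, and the layers after the first may be much wider than is needed to represent $F_*$. The constants do not depend on $D$ or $n$, and the noise level $\sigma$ is arbitrary. The smallest possible true risk is $\sigma^2/2$, and with high probability the open set $\Theta$ contains the teacher.

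Item (i) holds simultaneously for all $\theta\in\Theta$ and thus restricts every training algorithm. A stopping rule that asks for $|\cG|<cD/n$ is never met in $\Theta$. Gradient descent $\theta_{k+1}=\theta_k-\gamma\cG(\theta_k)$ does not converge to a point of $\Theta$, for any initial value and any learning rate $\gamma>0$. A method that converges to a Clarke critical point in $\Theta$ ends on many kinks, by item (ii). When $n$ is proportional to $D$, their number is proportional to the number of parameters. Our proof uses the Gaussian data, the squared loss, and the equality of $\ell_1$ with the number of relevant directions. We do not claim the result without these assumptions.

The mechanism is the following. Fitting moves the preactivations of each training input by an amount of order $D/n$, in a direction that depends on its own label noise. This displacement is discontinuous across a kink. Data points with one sign of the noise therefore accumulate at the kink and those with the other sign are driven away, which creates an imbalance of order $D$. On the other hand, prescribing the gradient at a point constrains only the part of the noise that is tangent to the model, and this creates no imbalance. Since backpropagation assigns one of finitely many slopes to each data point, approximate zeros can be counted accurately enough to play these two facts against each other.

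\subsection{Review of related research findings}

Mei, Bai, and Montanari \cite[Theorem 2]{MBM} prove for smooth losses with a strongly Morse true risk that the critical points of the empirical and the true risk correspond to each other once the sample size exceeds the dimension by a logarithmic factor. For sample sizes proportional to the dimension, critical points and local minima of smooth empirical risks have been counted with the Kac--Rice formula; see \cite{MBB,MS} for recent results. Theorem~\ref{main} shows that for ReLU networks the minimizers of the true risk have no counterpart among the zeros of $\cG$. It also contrasts with the true risk of shallow networks in the setting of \cite[Proposition 2.11]{IJKR}, where every local minimizer is a zero of the generalized gradient.

The closest earlier result that we know is due to Laurent and von Brecht \cite[Corollary 1]{LvB}. For the hinge loss they show that local minima are non-differentiable unless they lie in a region of constant loss. Their argument rests on the fact that this loss is harmonic on each activation region, and it does not exclude differentiable saddle points. For the squared loss there is no such obstruction: on each activation region the loss is a convex quadratic function of the first layer. Spigler et al.\ \cite{Spigler} observe numerically, for the squared hinge loss near the interpolation threshold, that training ends at points with cusps in $21$ to $25$ percent of the parameter directions. Item (ii) proves a statement of this kind in the regression model, for all well-fitting critical points at once. Jin et al.\ \cite{Jin} describe the corners in the empirical risk of a single ReLU unit and optimize a smoothed version of it. In the different regime of overparameterized networks, Karhadkar et al.\ \cite{Karhadkar} show that most activation regions contain no bad differentiable local minima. General convergence results for non-smooth stochastic gradient methods, such as \cite{BP,DDKL}, are stated with set-valued notions of criticality. By item (i), these notions cannot be replaced with the equation $\cG=0$, even for typical data.

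Several ideas in the proof come from elsewhere. Comparing a random problem with a version in which a solution is planted is standard for random constraint satisfaction problems; see \cite{ACO}. The accumulation of data points at a kink is familiar from least absolute deviation regression and from the linear perceptron \cite{FSU}. Gaussian lower bounds for intersections of slabs are used in a similar way in vector balancing \cite{Giannopoulos}. The identity in Lemma~\ref{identity} is an application of the Cameron--Martin formula.

\subsection{Organization of this article}

In Section~\ref{sec2} we introduce a model in which only the first-layer weights attached to the $X_i$ vary, and we estimate the contribution of the data points near the kinks. In Section~\ref{sec3} we prove that the gradient is not small at any point from which the data look typical. In Section~\ref{sec4} we remove the restriction to typical points, pass to deep ANNs, and prove Theorem~\ref{main}.

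\section{Estimates for the training data near the kinks}\label{sec2}

This section provides the framework and two preparatory results. Lemma~\ref{sparse} bounds the data points that can cross a kink under a perturbation of given size. Lemma~\ref{global} deduces that the model is almost linear near the teacher.

\subsection{Mathematical framework for piecewise affine link functions}

\begin{setting}\label{setting}
Let $m\in\N$, $\sigma>0$, $\Lambda\ge1$, $\psi\in C_c^\infty(\R^m)$, and let $\zeta\in\R^m$ be a unit vector. Let $\Sigma\subseteq\R^m$ be a non-empty union of at most $\Lambda$ affine hyperplanes, and let $F\colon\R^m\to\R$ be $\Lambda$-Lipschitz and affine on each component of $\R^m\setminus\Sigma$. Let $\cQ\subseteq\R^m$ be a set of at most $\Lambda$ vectors of norm at most $\Lambda$ which contains $\nabla F(\R^m\setminus\Sigma)$, and define $\nabla F$ on $\Sigma$ to be a fixed element of $\cQ$. Let $D,n\in\N$, $A>1$, put
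\begin{equation}\label{scales}
t=D/n,\qquad \delta=A^{-5},\qquad \rho=\delta^2,\qquad h=\delta t,\qquad r=At,\qquad R=A^3t,
\end{equation}
and assume $t\le A^{-20}$, $D\ge A^{10}$, and $n\le e^{D/4}$. Let $F_*\colon\R^m\to\R$ be measurable, let $Z_i,X_i,\xi_i,Y_i$ be as in Theorem~\ref{main}, let $\cX$ be the $\sigma$-algebra generated by all $(Z_i,X_i)$, let $H=\E[\nabla F(Z_1)\nabla F(Z_1)^\top]$, and assume
\begin{equation}\label{assume}
H\succeq\Lambda^{-1}I_m,\qquad \Bigl|\int(\partial_\zeta\psi)\nabla F\,dz\Bigr|\ge\Lambda^{-1},\qquad \sup_{z\in\R^m}\frac{|F(z)-F_*(z)|}{1+|z|}\le\rho.
\end{equation}
For $W,V\in\R^{m\times D}$ and $q\in\cQ^n$ let
\begin{gather*}
z_i(W)=Z_i+WX_i,\qquad d_i(W)=\dist(z_i(W),\Sigma),\qquad f(W)=\bigl(F(z_i(W))\bigr)_{i\le n},\\
e(W)=f(W)-\bigl(F_*(Z_i)\bigr)_{i\le n},\qquad \cE(W)=\tfrac12|f(W)-Y|^2,\qquad \cH V=nHV,\\
J_qV=\bigl(\ip{q_i}{VX_i}\bigr)_{i\le n},\qquad G_q(W)=J_q^*(f(W)-Y)=J_q^*\bigl(e(W)-\sigma\xi\bigr),
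\end{gather*}
where $J_q^*$ is the adjoint of $J_q$. Write $J_W$ for $J_q$ with $q_i=\nabla F(z_i(W))$, and let $\cB=\{W\colon|W|\le3\rho\}$. Call $q$ \emph{$s$-admissible at $W$} if $q_i=\nabla F(z_i(W))$ for all $i$ with $d_i(W)>s$.
\end{setting}

A constant is \emph{structural} if it depends only on $m,\sigma,\Lambda,\psi$. Up to the end of Subsection~\ref{sec41}, the letters $c,C$ denote positive structural constants which may change from line to line, and $A$ is assumed to exceed a sufficiently large structural constant. In particular, $c$ and $C$ never depend on $A$. Note that $h\ll t\ll r\ll R\ll\rho$.

\subsection{Tools from probability theory}

We use the bound $(1+2/\epsilon)^k$ for the size of an $\epsilon$-net of a subset of the unit ball of $\R^k$, Bernstein's inequality, and the fact that a standard normal vector in $\R^k$ has norm at most $2\sqrt k$ with probability at least $1-e^{-k/2}$; see \cite{Vershynin}. We also use the following three results.
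\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} If $T$ is a $\lambda$-Lipschitz map from a ball of radius $s$ in $\R^k$ to $\R^n$, if $|T|\le b$, and if $\Pi$ is an orthogonal projection in $\R^n$, then
$\P(\sup_V|\ip{\Pi\xi}{T(V)}|>\lambda s\sqrt k+x)\le2e^{-x^2/(2b^2)}$ for $x>0$. This combines the Borell--TIS and Sudakov--Fernique inequalities \cite[Theorems 2.1.1 and 2.2.3]{AT}.
\item\label{P2} If $U_1,\dots,U_n$ are i.i.d.\ vectors in $\R^k$ with sub-Gaussian norm at most $b$ and $n\ge k$, then $\|\frac1n\sum_iU_iU_i^\top-\E U_1U_1^\top\|\le C_b\sqrt{k/n}$ with probability at least $1-2e^{-k}$, where $C_b$ depends only on $b$ \cite[Theorem 5.39 and Remark 5.40]{Vershynin}.
\item\label{P3} If $\nu$ is a centered Gaussian measure and $K_1,\dots,K_j$ are closed convex sets that are symmetric about $0$, then $\nu(\bigcap_iK_i)\ge\prod_i\nu(K_i)$ \cite{Royen}.
\end{enumerate}

\subsection{Upper bounds for the data points that cross a kink}

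For $S\subseteq\{1,\dots,n\}$, $s>0$, and $W,U\in\R^{m\times D}$ let
\[
\mu(S)=\sup_{|V|\le1}\sum_{i\in S}\bigl(1+|Z_i|^2+|VX_i|^2\bigr),\qquad I(W,s,U)=\{i\colon d_i(W)\le s+|UX_i|\}.
\]

\begin{lemma}\label{sparse}
Assume Setting~\ref{setting}.
\begin{enumerate}
\item Let $x>0$ and fix a family of at most $e^x$ subsets of $\{1,\dots,n\}$. With probability at least $1-2e^{-x}$, all $S$ in this family satisfy $\sum_{i\in S}\xi_i^2\le C(|S|+x)$ and $\mu(S)\le C(|S|+D+x)$.
\item There is a structural constant $C_0$ such that every fixed $W$ has, with probability at least $1-2e^{-D}$, the property
\begin{equation}\label{eq:sparse}
\mu(I(W,s,U))\le C_0ns\qquad\text{for all }s\ge t\text{ and }|U|\le s.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{sparse}]
Let $\mathcal V$ be a $\frac12$-net of the unit sphere of $\R^D$ with at most $5^D$ elements, and let $\omega_i(v)=1+|Z_i|^2+\ip v{X_i}^2$. Then $\mu(S)\le4\max_{v\in\mathcal V}\sum_{i\in S}\omega_i(v)$. Since $\E e^{\omega_i(v)/4}\le C$ and $\E e^{\xi_i^2/4}\le C$, item (i) follows from Markov's inequality and a union bound.

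For item (ii) fix $s\ge t$. Conditionally on $X_i$, the weight $e^{|Z_i|^2/4}$ turns the law of $Z_i$ into a multiple of $N(0,2I_m)$, under which the signed distance to any hyperplane has a bounded density. Hence $\E\exp(\omega_i(v)/4-d_i(W)/(64s))\le Cs$, and
\[
\E\sum_{v\in\mathcal V}\ \sum_{S\subseteq\{1,\dots,n\}}\ \prod_{i\in S}\exp\Bigl(\frac{\omega_i(v)}4-\frac{d_i(W)}{64s}\Bigr)\le5^D(1+Cs)^n\le e^{Cns},
\]
because $ns\ge D$. With probability at least $1-e^{-ns}$ we therefore have $\mu(S)\le Cns+\frac1{4s}\sum_{i\in S}d_i(W)$ for all $S$. If $S=I(W,s,U)$ and $|U|\le s$, then $d_i(W)/s\le2(1+|s^{-1}UX_i|^2)$ for $i\in S$. This gives $\mu(S)\le Cns+\mu(S)/2$. Apply this for $s=2^jt$, $j\ge0$, and use that $I(W,s,U)$ increases with $s$.
\end{proof}

We call $W$ \emph{sparse} if \eqref{eq:sparse} holds. Suppose that $W$ is sparse and that $q$ is $t$-admissible at $W$, and let
\[
\cR_{W,q}(V)=f(W+V)-f(W)-J_qV.
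\]
For $s\ge t$ this vector vanishes outside $I(W,s,V)$. Its $i$th entry changes by at most $2\Lambda|(V-V')X_i|$ when $V$ is replaced by $V'$. Consequently,
\begin{equation}\label{remainder}
|\cR_{W,q}(V)-\cR_{W,q}(V')|\le C\sqrt{ns}\,|V-V'|\qquad\text{for }s\ge t\text{ and }|V|,|V'|\le s.
\end{equation}

\subsection{Approximate linearity near the teacher}

\begin{lemma}\label{global}
Assume Setting~\ref{setting}. There is an event $\Omega_0\in\cX$ with $\P(\Omega_0)\ge1-Ce^{-D/4}$ on which $\max_i|X_i|\le2\sqrt D$ and on which the following bounds hold for all $W,W'\in\cB$ and all $q$ that are $t$-admissible at $W$:
\begin{gather}
\|J_q-J_0\|\le C\delta\sqrt n,\qquad\|J_q^*J_q-\cH\|\le C\delta n,\label{g1}\\
|f(W')-f(W)-J_0(W'-W)|\le C\delta\sqrt n\,|W'-W|,\label{g2}\\
|J_q^*e(W)-\cH W|\le C\delta\bigl(n|W|+\sqrt{nD}\bigr).\label{g3}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{global}]
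Let $\Omega_0$ be the event that $0$ is sparse and that
\[
\max_i|X_i|\le2\sqrt D,\qquad\|J_0^*J_0-\cH\|\le Cn\sqrt t,\qquad|J_0^*e(0)|\le C\rho\sqrt{nD}.
\]
The first bound fails with probability at most $ne^{-D/2}$. The second is \ref{P2} for the vectors $\nabla F(Z_i)X_i^\top$. For the third, Lemma~\ref{sparse}(i) gives $|e(0)|^2\le C\rho^2n$ with probability at least $1-2e^{-D}$. Given the $Z_i$, each row of $J_0^*e(0)$ has i.i.d.\ centered normal entries of variance at most $\Lambda^2|e(0)|^2$. Together with Lemma~\ref{sparse}(ii) this bounds $\P(\Omega_0)$.

The operators $J_q$ and $J_0$ differ only in the rows in $I(0,s,W)$, where $s=\max\{t,|W|\}\le3\delta^2$. Thus \eqref{eq:sparse} gives \eqref{g1} and also $|(J_q-J_0)^*e(0)|\le C\rho ns$. The bound \eqref{g2} is \eqref{remainder} at the point $0$ with $s=3\rho$. Finally, \eqref{g3} follows from these bounds and $e(W)=e(0)+f(W)-f(0)$.
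\end{proof}

\section{Accumulation of the label noise at the kinks}\label{sec3}

The main result of this section is Proposition~\ref{notypical}, which excludes small gradients at typical points. We work with the Gibbs measure
\[
\pi(da)=\frac{e^{-\beta\cE(a)}\one_\cB(a)\,da}{\int_\cB e^{-\beta\cE(b)}\,db},\qquad\beta=\frac D{nr^2}.
\]
We first show that $\pi$ lives at distance of order $r$ from any typical point with a small gradient. We then construct a small change of the labels near the kinks that makes $\cE$ more convex around a given point, and we compare its effect on $\pi$ with its likelihood.

\subsection{Localization of the Gibbs measure}

\begin{definition}\label{stable}
Assume Setting~\ref{setting}. A \emph{marked point} is a pair $(W,q)$ such that $|W|\le2\rho$ and $q$ is $t$-admissible at $W$. Let $\xi_q$ be the projection of $\xi$ onto the orthogonal complement of the range of $J_q$. We call $(W,q)$ \emph{stable} if $W$ is sparse, $|\xi_q|\le2\sqrt n$, and
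\begin{equation}\label{eq:stable}
|\ip{\xi_q}{\cR_{W,q}(V)}|\le A^{-1/4}n\max\{r,|V|\}^2\qquad\text{for all }V\in\R^{m\times D}.
\end{equation}
\end{definition}

Let $\pi_W$ be the image of $\pi$ under $a\mapsto(a-W)/r$, and let $\gamma$ be the law of an $m\times D$ matrix with independent $N(0,4\Lambda/D)$ entries.

\begin{lemma}\label{gibbs}
Assume Setting~\ref{setting}. There is a structural constant $C_1$ such that, on $\Omega_0$, every stable marked point $(W,q)$ with $|G_q(W)|\le D$ satisfies
\begin{enumerate}
\item $\xi=\xi_q+J_qu$ for some $u$ with $|u|\le C\rho$, and
\item $\pi_W\le e^{C_1D}\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{gibbs}]
By \eqref{g3}, the matrix $\sigma J_q^*\xi=J_q^*e(W)-G_q(W)$ has norm at most $Cn\rho$. Item (i) follows from \eqref{g1} with $u=(J_q^*J_q)^{-1}J_q^*\xi$.

Let $W+V\in\cB$ and $s=\max\{r,|V|\}$. We have
\[
\cE(W+V)-\cE(W)=\tfrac12|f(W+V)-f(W)|^2+\ip{G_q(W)}V+\ip{e(W)-\sigma J_qu-\sigma\xi_q}{\cR_{W,q}(V)}.
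\]
By \eqref{g1} and \eqref{g2}, the first term lies between $n|V|^2/(4\Lambda)$ and $Cn|V|^2$. The second has absolute value at most $Ds\le ns^2/A$. Since $|e_i(W)|\le\rho(1+|Z_i|)+\Lambda|WX_i|$, the restriction of $e(W)-\sigma J_qu$ to $I(W,s,V)$ has norm at most $C\rho\sqrt{ns}$. Hence \eqref{remainder} and \eqref{eq:stable} bound the third term by $CA^{-1/4}ns^2$ in absolute value. For $V=ry$ we obtain
\[
D\Bigl(\frac{|y|^2}{8\Lambda}-1\Bigr)\le\beta\bigl(\cE(W+ry)-\cE(W)\bigr)\le CD(1+|y|^2).
\]
The ball $\{|y|\le1\}$ corresponds to points of $\cB$ and has volume at least $(mD)^{-mD/2}$. The density of $\pi_W$ is therefore at most $e^{CD}D^{mD/2}e^{-D|y|^2/(8\Lambda)}$, which is item (ii).
\end{proof}

By the Gaussian tail and small ball estimates we can fix structural constants $K\ge1$ and $\kappa>0$ such that, for all unit vectors $\mathbf u\in\R^m$ and all $y\in\R^{m\times D}$,
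\begin{equation}\label{Kkappa}
e^{C_1D}\int_{|y'|>K}e^{D|y'|}\,\gamma(dy')\le e^{-D},\qquad e^{C_1D}\,\gamma\bigl(y'\colon|\mathbf u^\top(y'-y)|\le\kappa\bigr)\le e^{-D}.
\end{equation}

\subsection{Curvature created by the kinks}

We detect the kinks with the second difference
\[
\chi(z)=\frac{F(z+R\zeta)+F(z-R\zeta)-2F(z)}R.
\]
It is bounded by $2\Lambda$, has Lipschitz constant at most $4\Lambda/R$, and vanishes where $\dist(z,\Sigma)>R$. For $a,b\in\R^{m\times D}$ let
\[
\chi_a=\bigl(\chi(z_i(a))\bigr)_{i\le n},\qquad\Gamma(a,b)=\ip{\chi_a}{f(b)-f(a)-J_a(b-a)}.
\]
The vector $\mathbf k=R^{-1}\int\psi(z)(\nabla F(z+R\zeta)-\nabla F(z))\,dz$ is within $CR$ of $-\int(\partial_\zeta\psi)\nabla F\,dz$, so $|\mathbf k|\ge1/(2\Lambda)$. Put $\mathbf u=\mathbf k/|\mathbf k|$. We call a pair $(y,y')$ \emph{separated} if $|y|,|y'|\le K$ and $|\mathbf u^\top(y'-y)|>\kappa$.

\begin{lemma}\label{curvature}
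Assume Setting~\ref{setting}. There is a structural constant $c_1>0$ such that, for every fixed $W$ with $|W|\le2\rho$ and every fixed separated pair $(y,y')$,
\[
\P\bigl(\Gamma(W+ry,W+ry')<c_1nr^2\bigr)\le e^{-cAD}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{curvature}]
Fix $v,w\in\R^m$, let $p$ be the density of $N(w,I_m)$, let $g=\ip{\nabla F}v$, and write $\Delta g(z)=g(z+R\zeta)-g(z)$. Uniformly in $w$ and $s>0$,
\begin{equation}\label{slab}
\int_{\dist(z,\Sigma)\le s}\bigl(p+|\nabla p|\bigr)\,dz\le Cs.
\end{equation}
The function $\Phi(s)=\int\chi(z)p(z)F(z+sv)\,dz$ satisfies
\[
\Phi'(s)=\int(\chi p)(z-sv)\,g(z)\,dz,\qquad\Phi''(s)=-\int\partial_v(\chi p)(z)\,g(z+sv)\,dz.
\]
Let $s\in[0,1]$. By \eqref{slab}, the part of $\Phi''(s)$ that contains $\chi\,\partial_vp$ is $O(R|v|^2)$. In the other part we may replace $g(z+sv)$ by $g(z)$ at the cost $O(|v|^3/R)$, since they agree where $\dist(z,\Sigma)>|v|$. As $R\,\partial_v\chi(z)=\Delta g(z)-\Delta g(z-R\zeta)$ almost everywhere, the remaining term is
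\[
-\int pg\,\partial_v\chi\,dz=\frac1R\int\Delta g\,\Delta(pg)\,dz=\frac1R\int p\,(\Delta g)^2\,dz+O(R|v|^2).
\]
Here we used \eqref{slab} and that $\Delta g$ vanishes where $\dist(z,\Sigma)>R$. The same support property and the Cauchy--Schwarz inequality give, for $|w|\le1$,
\[
R^2\ip{\mathbf k}v^2=\Bigl(\int\psi\,\Delta g\,dz\Bigr)^2\le CR\int p\,(\Delta g)^2\,dz.
\]
Taylor's formula now yields, for all $v$ and $w$,
\begin{equation}\label{taylor}
\Phi(1)-\Phi(0)-\Phi'(0)\ge c\ip{\mathbf u}v^2\one_{\{|w|\le1\}}-CR|v|^2-C|v|^3/R.
\end{equation}

Let $a=W+ry$ and $b=W+ry'$, and write $\Gamma(a,b)=r\sum_iT_i$, where $rT_i$ is the contribution of the $i$th data point. The left-hand side of \eqref{taylor} with $w=aX_i$ and $v=r(y'-y)X_i$ equals $r\,\E[T_i\mid X_i]$. The variable $\ip{\mathbf u}v$ is centered normal with variance at least $\kappa^2r^2$, and $\P(|aX_i|>1)\le9\rho^2$. The two error terms in \eqref{taylor} have expectation at most $CA^{-2}r^2$. Hence $\E T_i\ge2c_1r$ for a structural $c_1>0$.

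Moreover, $|T_i|\le C|(y'-y)X_i|\one_{\{d_i(a)\le r|(y'-y)X_i|\}}$. Conditioning on $X_i$ and using \eqref{slab} gives $\E[T_i^2e^{|T_i|}]\le Cr$. Thus $\E e^{-\lambda T_i}\le\exp(-2\lambda c_1r+C\lambda^2r)$ for $\lambda\in(0,1]$. For a small structural $\lambda$, Markov's inequality gives $\P(\sum_iT_i<c_1nr)\le e^{-cnr}=e^{-cAD}$.
\end{proof}

\subsection{Typical marked points}

\begin{definition}\label{typical}
Assume Setting~\ref{setting}. We call $W$ \emph{curved} if the set of separated pairs $(y,y')$ with $\Gamma(W+ry,W+ry')<c_1nr^2$ has $\gamma\otimes\gamma$-measure at most $e^{-(2C_1+2)D}$. We call a marked point $(W,q)$ \emph{typical} if it is stable, $W$ is curved, and
\begin{equation}\label{neutral}
|\ip{\xi_q}{\chi_{W+V}}|\le A^{-1/4}D\qquad\text{for all }|V|\le Kr.
\end{equation}
\end{definition}

Condition \eqref{neutral} says that the noise has not accumulated at the kinks. Whether $(W,q)$ is typical is determined by $\cX$ and $\xi_q$.

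\begin{lemma}\label{likely}
Assume Setting~\ref{setting} and fix $W$ with $|W|\le2\rho$ and $q\in\cQ^n$. Then
\begin{enumerate}
\item $W$ is sparse and curved with probability at least $1-3e^{-D}$, and
\item on the event that $W$ is sparse and curved and $q$ is $t$-admissible at $W$, it holds that $\P((W,q)\text{ is not typical}\mid\cX)\le\exp(-A^{-4}D)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{likely}]
Item (i) follows from Lemma~\ref{sparse}(ii), Lemma~\ref{curvature}, Fubini's theorem, and Markov's inequality.

For item (ii) we condition on $\cX$. Apply \ref{P1} to $\cR_{W,q}$ on the ball of radius $s=2^jr$. By \eqref{remainder} we may take $\lambda=C\sqrt{ns}$ and $b=\lambda s$, and then $\lambda s\sqrt{mD}\le CA^{-1/2}ns^2$. The supremum thus exceeds $\frac14A^{-1/4}ns^2$ with probability at most $2\exp(-c2^j\sqrt A\,D)$. Summing over $j\ge0$ shows that \eqref{eq:stable} fails with probability at most $e^{-D}$.

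Next apply \ref{P1} to $V\mapsto\chi_{W+V}$ on the ball of radius $Kr\le R$. The vector $\chi_{W+V}$ vanishes outside $I(W,R,V)$. By \eqref{eq:sparse} we may take $\lambda=C\sqrt{n/R}$ and $b^2=CnR=CA^3D$, and then $\lambda Kr\sqrt{mD}\le CA^{-1/2}D$. Hence \eqref{neutral} fails with probability at most $2\exp(-cA^{-7/2}D)$. Finally, $|\xi_q|>2\sqrt n$ has probability at most $e^{-n/2}$. Since $D\ge A^{10}$, the sum of the three bounds is at most $\exp(-A^{-4}D)$.
\end{proof}

\subsection{Non-existence of typical approximate zeros}

For $a,b\in\cB$ let $\phi_a$ be the projection of $\chi_a$ onto the orthogonal complement of the range of $J_a$, and let $U_a(b)=\ip{\phi_a}{f(b)-f(a)}$.

\begin{lemma}\label{identity}
Assume Setting~\ref{setting}, let $\eta\in\R$, and let
\[
\cZ=\int\frac{\exp\bigl(\eta\ip\xi{\phi_a}-\frac12\eta^2|\phi_a|^2\bigr)}{\int\exp\bigl(-\sigma\eta\beta U_a(b)\bigr)\,\pi(db)}\,\pi(da).
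\]
Then $\E[\cZ\mid\cX]=1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{identity}]
Condition on $\cX$, so that $\phi_a$ is deterministic, and write $p(a,\xi)$ for the density of $\pi$. Replacing $\xi$ by $\xi-\eta\phi_a$ adds $\sigma\eta U_a(b)$ to $\cE(b)-\cE(a)$. Therefore
\[
p(a,\xi-\eta\phi_a)=\frac{p(a,\xi)}{\int\exp(-\sigma\eta\beta U_a(b))\,\pi(db)}.
\]
A translation in the Gaussian integral gives, for each $a$,
\[
\E\bigl[p(a,\xi-\eta\phi_a)\,e^{\eta\ip\xi{\phi_a}-\eta^2|\phi_a|^2/2}\bigm|\cX\bigr]=\E[p(a,\xi)\mid\cX].
\]
Integration over $a\in\cB$ proves the claim.
\end{proof}

\begin{prop}\label{notypical}
Assume Setting~\ref{setting}. The probability that $\Omega_0$ occurs and that there exists a typical marked point $(W,q)$ with $|G_q(W)|\le D$ is at most $8\exp(-cA^{-4}D)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{notypical}]
Let $\eta=A^{-4}$. The variable $\cZ$ does not depend on $(W,q)$. By Lemma~\ref{identity} and Markov's inequality it suffices to show that, on $\Omega_0$, the existence of such a marked point implies $\cZ\ge\frac18e^{c\eta D}$.

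Call a separated pair \emph{bad} if $\Gamma(W+ry,W+ry')<c_1nr^2$. By Lemma~\ref{gibbs}(ii) the bad pairs have $\pi_W\otimes\pi_W$-measure at most $e^{-2D}$. Together with \eqref{Kkappa} this shows that the $y$ with
\[
|y|\le K\qquad\text{and}\qquad\pi_W\bigl(y'\colon(y,y')\text{ is bad}\bigr)\le e^{-D}
\]
have $\pi_W$-measure at least $1-2e^{-D}\ge\frac12$. Fix such a $y$ and put $a=W+ry\in\cB$. Since $\chi_a$ vanishes outside $I(W,R,ry)$, sparsity gives
\begin{equation}\label{chibounds}
|\phi_a|^2\le|\chi_a|^2\le CnR,\qquad\sum_i|\chi(z_i(a))|\,|VX_i|\le CnR|V|\quad\text{for all }V.
\end{equation}
In particular $|J_a^*\chi_a|\le CnR$. By \eqref{g1} we thus have $\phi_a=\chi_a-J_aw$ with $|w|\le CR$.

\emph{The numerator.} Write $\xi=\xi_q+J_qu$ as in Lemma~\ref{gibbs}(i). Then $|\xi|\le C\sqrt n$, and \eqref{g1} gives $|J_a^*\xi|\le|J_q^*J_qu|+\|J_a-J_q\|\,|\xi|\le C\delta n$. By \eqref{neutral}, \eqref{chibounds}, and $nR=A^3D$,
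\[
|\ip\xi{\phi_a}|\le|\ip{\xi_q}{\chi_a}|+|\ip{J_qu}{\chi_a}|+|\ip{J_a^*\xi}w|\le A^{-1/4}D+C\delta nR\le CA^{-1/4}D.
\]
Also $\eta|\phi_a|^2\le CD/A$. The numerator in $\cZ$ is therefore at least $\exp(-CA^{-1/4}\eta D)$.

\emph{The denominator.} Let $b=W+ry'\in\cB$. By \eqref{chibounds} and Lemma~\ref{global} we have $|U_a(b)|\le CnR|b-a|$. If $|y'|>K$, this implies
\begin{equation}\label{far}
\sigma\eta\beta|U_a(b)|\le C\eta A^2D|y'|\le D|y'|.
\end{equation}
Now let $|y'|\le K$. The vector $\mathbf r=f(b)-f(a)-J_a(b-a)$ vanishes outside $I(W,Kr,ry)\cup I(W,Kr,ry')$, and $|\mathbf r_i|\le2\Lambda|(b-a)X_i|$. Sparsity gives $|\Gamma(a,b)|\le Cnr^2$ and $|\ip{J_aw}{\mathbf r}|\le CRnr^2$. Since $\phi_a$ is orthogonal to the range of $J_a$,
\[
U_a(b)=\ip{\phi_a}{\mathbf r}=\Gamma(a,b)-\ip{J_aw}{\mathbf r}.
\]
Thus $\beta U_a(b)\ge-CD$. If $(y,y')$ is separated and not bad, then even $\beta U_a(b)\ge c_1D/2$. The remaining $y'$ with $|y'|\le K$ have $\pi_W$-measure at most $2e^{-D}$, by \eqref{Kkappa} and the choice of $y$. Using \eqref{far} and \eqref{Kkappa} for $|y'|>K$, we arrive at
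\[
\int e^{-\sigma\eta\beta U_a(b)}\,\pi(db)\le e^{-\sigma c_1\eta D/2}+2e^{C\eta D-D}+e^{-D}\le4e^{-\sigma c_1\eta D/2}.
\]
The bounds for the numerator and the denominator give $\cZ\ge\frac18e^{\sigma c_1\eta D/4}$.
\end{proof}

\section{Lower bounds for the generalized gradients}\label{sec4}

In Theorem~\ref{core} we extend Proposition~\ref{notypical} from typical points to all points. This is the step that uses the finiteness of $\cQ$, and it has no analogue for a continuously differentiable link function. Lemmas~\ref{compact} and~\ref{robust} then connect deep ANNs with Setting~\ref{setting}, and Subsection~\ref{sec43} contains the proof of Theorem~\ref{main}.

\subsection{Reduction to typical points}\label{sec41}

\begin{theorem}\label{core}
Assume Setting~\ref{setting} with $A$ larger than a structural constant. With probability at least $1-e^{-\delta D}$ it holds for all $W$ with $|W|\le\rho$ and all $q$ that are $h$-admissible at $W$ that $|G_q(W)|>\rho D$.
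\end{theorem}

\begin{proof}[Proof of Theorem~\ref{core}]
Let $\nu$ denote both the law and the density of an $m\times D$ matrix with independent $N(0,h^2/D)$ entries. Let $\mathcal A(W)$ be the set of $q$ that are $3h$-admissible at $W$, and let
\[
N(W)=\sum_{i=1}^ne^{-d_i(W)/(2h)}.
\]
Then $|\mathcal A(W)|\le e^{CN(W)}$. Since $\E e^{-d_i(W)/(2h)}\le Ch$ and $nh=\delta D$, we have for all $\lambda>0$ and all fixed $W$ that
\begin{equation}\label{Nmoment}
\E e^{\lambda N(W)}\le(1+Ce^\lambda h)^n\le\exp(Ce^\lambda\delta D).
\end{equation}

\emph{Step 1: one approximate zero produces a large volume of them.} Suppose that $\Omega_0$ occurs, that $|W_1|\le\rho$, that $q$ is $h$-admissible at $W_1$, and that $|G_q(W_1)|\le\rho D=\delta nh$. Let
\[
\mathcal C=\bigl\{V\colon|V|\le2\sqrt m\,h,\ \ |VX_i|\le\max\{h,d_i(W_1)/2\}\text{ for all }i\bigr\}.
\]
Under $\nu$ the coordinates of $VX_i$ are independent and centered normal with variance at most $4h^2$. The $i$th constraint therefore has $\nu$-measure at least $\exp(-Ce^{-d_i(W_1)/h})$, and \ref{P3} gives
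\begin{equation}\label{volume}
\nu(\mathcal C)\ge\tfrac34\exp\Bigl(-C\sum_ie^{-d_i(W_1)/h}\Bigr).
\end{equation}
Let $V\in\mathcal C$ and $W=W_1+V$. Then $|W|\le2\rho$ and $d_i(W)\le h+2d_i(W_1)$, so the sum in \eqref{volume} is at most $2N(W)$. Hence there is a structural $C_2$ with
\begin{equation}\label{volume2}
\int_{\mathcal C}e^{C_2N(W_1+V)}\nu(V)\,dV\ge\tfrac34.
\end{equation}
If $d_i(W)>3h$, then $d_i(W_1)>2h$, and $z_i(W)$ and $z_i(W_1)$ lie in the same component of $\R^m\setminus\Sigma$. This shows that $q\in\mathcal A(W)$. Furthermore, $G_q(W)=G_q(W_1)+J_q^*(f(W)-f(W_1))$, so \eqref{g1} and \eqref{g2} give $|\cH^{-1}G_q(W)-V|\le C\delta h$. It follows that
\begin{equation}\label{density}
|G_q(W)|\le D\qquad\text{and}\qquad\nu(V)\le e^{C\delta D}\,\nu\bigl(\cH^{-1}G_q(W)\bigr).
\end{equation}
Define the random variable
\[
\mathcal I=\one_{\Omega_0}\int_{|W|\le2\rho}e^{C_2N(W)}\sum_{q\in\mathcal A(W)}\nu\bigl(\cH^{-1}G_q(W)\bigr)\,\one_{\{|G_q(W)|\le D,\ (W,q)\text{ is not typical}\}}\,dW.
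\]
By \eqref{volume2} and \eqref{density}, the existence of $(W_1,q)$ on $\Omega_0$ implies that the event in Proposition~\ref{notypical} occurs or that
\begin{equation}\label{Ilower}
\mathcal I\ge\tfrac34e^{-C\delta D}.
\end{equation}

\emph{Step 2: the expected volume of the atypical approximate zeros is small.} Fix $W$ and $q$, and condition on $\cX$ on the event $\Omega_0\cap\{q\in\mathcal A(W)\}$. Then $G_q(W)$ is normal with mean $J_q^*e(W)$ and covariance $\sigma^2J_q^*J_q$, and it is independent of $\xi_q$. By \eqref{g1} the covariance lies between $(1-C\delta)\sigma^2\cH$ and $(1+C\delta)\sigma^2\cH$. For $|g|\le D$, the bound \eqref{g3} and $D\le\delta\sqrt{nD}$ give
\[
\bigl|\cH^{-1/2}(J_q^*e(W)-g)\bigr|^2\ge(1-C\delta)\ip W{\cH W}-C\delta D.
\]
Hence, for a structural $C_3$, the conditional density of $G_q(W)$ on $\{|g|\le D\}$ is at most
\[
e^{C\delta D}\det(2\pi\sigma^2\cH)^{-1/2}\exp\Bigl(-\frac{1-C_3\delta}{2\sigma^2}\ip W{\cH W}\Bigr)\le\frac{e^{C\delta D}\varphi(W)}{\det\cH}.
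\]
Here $\varphi$ is the deterministic probability density of $N(0,\sigma^2(1-C_3\delta)^{-1}\cH^{-1})$. Since $\int\nu(\cH^{-1}g)\,dg=\det\cH$, the independence of $G_q(W)$ and $\xi_q$ and Lemma~\ref{likely}(ii) yield
\[
\E\mathcal I\le e^{C\delta D}\int_{|W|\le2\rho}\varphi(W)\,\E\Bigl[e^{CN(W)}\bigl(\one_{\{W\text{ is not sparse or not curved}\}}+e^{-A^{-4}D}\bigr)\Bigr]\,dW.
\]
By the Cauchy--Schwarz inequality, \eqref{Nmoment}, and Lemma~\ref{likely}(i), this is at most $3\exp(C\delta D-A^{-4}D)$. As $\delta=A^{-5}$, Markov's inequality shows that \eqref{Ilower} has probability at most $4\exp(-A^{-4}D/2)$. Adding the failure probabilities from Lemma~\ref{global} and Proposition~\ref{notypical} gives at most $C\exp(-cA^{-4}D)\le e^{-\delta D}$.
\end{proof}

\subsection{Deep ANNs as piecewise affine link functions}

From now on we use the notation of Theorem~\ref{main}. Constants $C$ may depend on $\ell_1,\dots,\ell_L,\sigma,M,\vartheta_*$. We split the first weight matrix of $\theta$ as $(B\ \bar W)$ with $B\in\R^{m\times m}$ and $\bar W\in\R^{m\times D}$. We write $\theta=(\vartheta,\bar W)$, where $\vartheta$ is the parameter vector with input dimension $m$ and first weight matrix $B$. Let $F_\vartheta=\cN^{L,\vartheta}$. If $B$ is invertible and $W=B^{-1}\bar W$, then
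\begin{equation}\label{link}
\cN^{k,\theta}(z,x)=\cN^{k,\vartheta}(z+Wx)\qquad\text{for }1\le k\le L.
\end{equation}

Let $\Sigma_\vartheta$ be the union of the zero sets of all non-constant coordinates of the affine maps $\cN_\tau^{k,\vartheta}$, over all $k<L$ and all patterns $\tau$. Let $\cQ_\vartheta$ be the set of the vectors $q_\vartheta^\tau=\nabla_z\cN_\tau^{L,\vartheta}$. By induction over the layers, the activation pattern is constant on each component of $\R^m\setminus\Sigma_\vartheta$. On such a component $F_\vartheta$ is therefore affine with gradient in $\cQ_\vartheta$. For $|\vartheta|\le M$, the number of hyperplanes, the number and the norms of the vectors $q_\vartheta^\tau$, and the Lipschitz constant of $F_\vartheta$ are bounded by a constant $\Lambda_0$. We also have
\begin{equation}\label{lip}
|\cN^{k,\vartheta}(z)-\cN^{k,\vartheta'}(z)|\le C|\vartheta-\vartheta'|(1+|z|)\qquad\text{for }|\vartheta|,|\vartheta'|\le M.
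\end{equation}
Let $\mathfrak R(\theta)=\E\cL(\theta)-\sigma^2/2=\frac12\E(\cN^{L,\theta}(Z_1,X_1)-F_*(Z_1))^2$ be the excess risk.

\begin{lemma}\label{compact}
There exist $\Lambda\ge\Lambda_0$, $\psi$, and $\zeta$ with the following property. For every $\rho>0$ there is $\varepsilon>0$ such that, for all $D$ and all $\theta$ with $|\theta|\le M$ and $\mathfrak R(\theta)\le2\varepsilon$, the matrix $B$ is invertible, $|B^{-1}\bar W|\le\rho$, and $F=F_\vartheta$ satisfies \eqref{assume}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{compact}]
The assumption on $F_*$ implies that $\E[\nabla F_*(Z_1)\nabla F_*(Z_1)^\top]$ is positive definite and that the first weight matrix of $\vartheta_*$ is invertible. The open set on which all first-layer preactivations are negative is thus non-empty. Since $F_*$ is constant there but is not constant, it is not affine. We can therefore choose $\psi,\zeta$ with $\int(\partial_\zeta\psi)\nabla F_*\,dz\ne0$. Choose $\Lambda\ge\Lambda_0$ such that $F_*$ satisfies the first two inequalities in \eqref{assume} with $2\Lambda^{-1}$ in place of $\Lambda^{-1}$.

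Suppose that the conclusion fails for some $\rho$ along a sequence $\theta_j=(\vartheta_j,\bar W_j)$ with $\mathfrak R(\theta_j)\to0$, where $D$ may depend on $j$. All quantities in the statement depend on $\bar W$ only through $\bar W\bar W^\top$. Replacing $\bar W_j$ by $(\bar W_j\bar W_j^\top)^{1/2}$, we may assume that $D=m$. Along a subsequence we then have $\theta_j\to\theta$ with $\cN^{L,\theta}(z,x)=F_*(z)$ for all $z,x$.

The kernel of $(B\ \bar W)$ has dimension at least $m$. By the assumption on $F_*$ it is contained in $\{0\}\times\R^m$. Hence $\bar W=0$, $B$ is invertible, and $F_\vartheta=F_*$. By \eqref{lip} we have $\sup_z|F_{\vartheta_j}(z)-F_*(z)|/(1+|z|)\to0$. The uniformly bounded gradients $\nabla F_{\vartheta_j}$ thus converge weakly to $\nabla F_*$ in $L^2(N(0,I_m))$. Weak convergence and the weak lower semicontinuity of the norm give the first two inequalities in \eqref{assume} for large $j$. All conclusions then hold for large $j$, which is a contradiction.
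\end{proof}

\begin{lemma}\label{robust}
Let $|\vartheta|,|\vartheta'|\le M$, let $h\in(0,1]$, and let $\dist(z,\Sigma_{\vartheta'})>h$. Let $\tau$ and $\tau'$ be the activation patterns of $\vartheta$ and $\vartheta'$ at $z$. Then
$|q_\vartheta^\tau-q_{\vartheta'}^{\tau'}|\le C|\vartheta-\vartheta'|(1+|z|)/h$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{robust}]
Put $s=|\vartheta-\vartheta'|(1+|z|)$. We show by induction on $k$ that the derivatives in $z$ of $\cN_\tau^{k,\vartheta}$ and $\cN_{\tau'}^{k,\vartheta'}$ differ by at most $Cs/h$. This is clear for $k=1$. In the induction step only the neurons of layer $k$ on which $\tau$ and $\tau'$ differ need attention. By \eqref{lip}, the preactivation of such a neuron under $\vartheta'$ has absolute value at most $Cs$ at $z$. The corresponding coordinate of $\cN_{\tau'}^{k,\vartheta'}$ is constant or has no zero within distance $h$ of $z$. Its gradient therefore has norm at most $Cs/h$, and by the induction hypothesis the same holds under $\vartheta$. This neuron thus contributes at most $Cs/h$ to both derivatives in layer $k+1$.
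\end{proof}

\begin{lemma}\label{uniform}
For every $\varepsilon'>0$ there is $C'>0$ such that $n\ge C'D$ implies
\[
\P\Bigl(\sup_{|\theta|\le M}|\cL(\theta)-\E\cL(\theta)|\ge\varepsilon'\Bigr)\le3e^{-D}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{uniform}]
For $|\theta|,|\theta'|\le M$ we have
\[
|\cN^{L,\theta}(z,x)-\cN^{L,\theta'}(z,x)|\le C|\vartheta-\vartheta'|(1+|z|+|\bar Wx|)+C|(\bar W-\bar W')x|.
\]
Lemma~\ref{sparse}(i) uses only the law of the data, and it gives $\mu(\{1,\dots,n\})+|\xi|^2\le Cn$ with probability at least $1-2e^{-D}$. On this event $\cL$ is $C$-Lipschitz on $\{|\theta|\le M\}$, and so is $\E\cL$. It thus suffices to control the deviation on a net with $e^{O(D)}$ points, where the constant depends on $\varepsilon'$. At each of these points $\cL$ is an average of i.i.d.\ variables with bounded sub-exponential norm. Bernstein's inequality and a union bound finish the proof.
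\end{proof}

\subsection{Generalized gradients at parameters of nearly optimal risk}\label{sec43}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\Lambda,\psi,\zeta$ from Lemma~\ref{compact}. Fix $A$ so large that Theorem~\ref{core} applies, and let $\delta,\rho,h$ be as in \eqref{scales}. We will choose $\rho'\in(0,\rho]$ in the proof of item (ii). We then take $\varepsilon\in(0,1)$ from Lemma~\ref{compact} for $\rho'$, and we finally take $c$ sufficiently small. The inequalities $D/c\le n\le e^{cD}$ force $D\ge c^{-1}\log(1/c)$, so the conditions on $D,n$ in Setting~\ref{setting} hold. Each of the finitely many events that we discard below has probability at most $Ce^{-c'D}$, with $c'>0$ independent of $c$. Their total probability is at most $e^{-cD}$ for small $c$. By Lemma~\ref{uniform} we may assume that $\mathfrak R\le2\varepsilon$ on $\Theta$.

\emph{Item (i).} Let $\mathcal T$ be the deterministic set of $\vartheta$ with $|\vartheta|\le M$ for which $B$ is invertible and $F_\vartheta$ satisfies \eqref{assume}. The dimension of $\vartheta$ is fixed, so $\mathcal T$ contains an $n^{-10}$-net with at most $n^C$ points. For small $c$ we have $n^Ce^{-\delta D}\le e^{-\delta D/2}$. We may therefore assume that the conclusion of Theorem~\ref{core} holds for $(F_{\vartheta'},\Sigma_{\vartheta'},\cQ_{\vartheta'})$ at every point $\vartheta'$ of the net. We may also assume that $|Z_i|,|X_i|,|\xi_i|\le n$ for all $i$.

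Let $\theta=(\vartheta,\bar W)\in\Theta$. By Lemma~\ref{compact} we have $\vartheta\in\mathcal T$, and $W=B^{-1}\bar W$ satisfies $|W|\le\rho$. Let $\cG_{\bar W}$ be the block of $\cG$ that corresponds to $\bar W$, and write $\tau_i=\tau_i(\theta)$. Then \eqref{G}, \eqref{link}, and the chain rule give
\begin{equation}\label{block}
nB^\top\cG_{\bar W}(\theta)=\sum_{i=1}^n\bigl(F_\vartheta(z_i(W))-Y_i\bigr)\,q_\vartheta^{\tau_i}X_i^\top.
\end{equation}
Choose a net point $\vartheta'$ within $n^{-10}$ of $\vartheta$, and use the notation of Setting~\ref{setting} for $F=F_{\vartheta'}$. Put $q_i=\nabla F(z_i(W))$ if $d_i(W)>h$, and $q_i=q_{\vartheta'}^{\tau_i}$ otherwise. Then $q$ is $h$-admissible at $W$. Since $h\ge1/n$, Lemma~\ref{robust} in the first case and the polynomial dependence of $q_\vartheta^\tau$ on $\vartheta$ in the second give $|q_i-q_\vartheta^{\tau_i}|\le Cn^{-8}$. Together with \eqref{lip} this shows that \eqref{block} differs from $G_q(W)$ by at most $Cn^{-5}\le\rho D/2$. As $|G_q(W)|>\rho D$ and $\|B\|\le M$, we obtain
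\begin{equation}\label{floor}
n|\cG(\theta)|\ge\frac{\rho D}{2M}\qquad\text{for all }\theta\in\Theta.
\end{equation}
This proves item (i). The constant in \eqref{floor} does not depend on $\rho'$.

\emph{Item (ii).} Let $\theta\in\Theta$ be Clarke critical. If $\cL$ were continuously differentiable near $\theta$, then \cite[Theorem 1.1(iii)]{DDJW} would give $\cG(\theta)=\nabla\cL(\theta)=0$, contrary to \eqref{floor}.

Let $S$ be the set of indices $i$ for which some hidden preactivation vanishes. The Clarke subdifferential of a sum is contained in the sum of the Clarke subdifferentials \cite[Proposition 2.3.3]{Clarke}. That of a continuous selection of finitely many $C^1$ functions is contained in the convex hull of their gradients \cite[Proposition 4.3.1]{Scholtes}. Hence $0$ can be obtained from \eqref{G} by replacing, for $i\in S$ only, the gradient of the network with a convex combination of the vectors $\nabla_\theta\cN_\tau^{L,\theta}(Z_i,X_i)$.

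The $\bar W$-block of each such vector is $pX_i^\top$ with $|p|\le C$, and its $\vartheta$-block has norm at most $C(1+|Z_i|+|\bar WX_i|)$. By Lemma~\ref{compact}, the $i$th residual has absolute value at most $\sigma|\xi_i|+\rho'(1+|Z_i|)+\Lambda|WX_i|$, where $|W|\le\rho'$. Subtracting the representation of $0$ from \eqref{G} and using the Cauchy--Schwarz inequality yields
\begin{equation}\label{upper}
n|\cG(\theta)|\le C\Bigl(\mu(S)\sum_{i\in S}\xi_i^2\Bigr)^{1/2}+C\rho'\mu(S).
\end{equation}
Let $\alpha>0$ be small, and put $k=\alpha D/\log(n/D)$ and $x=\alpha(3+\log(1/\alpha))D\le D$. There are at most $(en/k)^k\le e^x$ subsets of $\{1,\dots,n\}$ with at most $k$ elements. By Lemma~\ref{sparse}(i), with probability at least $1-2e^{-x}$ the right-hand side of \eqref{upper} is at most $C(\sqrt{x/D}+\rho')D$ for all of them. Choose $\alpha$ and $\rho'$ so small that this is less than $\rho D/(2M)$. Then \eqref{floor} implies $|S|>k$, which proves item (ii).

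\emph{Item (iii).} Let $L=2$ and $\theta_*=(\vartheta_*,0)$. The outer weights of $\theta_*$ are non-zero and its inner weight vectors are linearly independent. Let $P$ be a small closed ball around $\theta_*$ in the affine space of parameter vectors that have the same outer weights. We choose its radius independently of $D$, such that $|\theta|<M$ on $P$ and the inner weight vectors remain linearly independent.

If the radius is small enough, then $\theta_*$ is the only zero of $\mathfrak R$ in $P$. Indeed, the realization function determines the $m$ kink hyperplanes, the jumps of its gradient then determine the inner weights and biases, and the output bias follows. The reduction to $D=m$ in the proof of Lemma~\ref{compact} and compactness show that $\mathfrak R$ is bounded below on the relative boundary of $P$ by a positive constant independent of $D$. By Lemma~\ref{uniform} we may assume that a minimizer $\theta$ of $\cL$ on $P$ lies in the relative interior of $P$ and in $\Theta$. Rescaling the neurons moves every parameter vector near $\theta$ into $P$ without changing $\cL$. Thus $\theta$ is a local minimizer of $\cL$.

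Almost surely no hyperplane in $\R^{m+D}$ contains more than $m+D$ of the inputs. The set $S$ for $\theta$ therefore has at most $m(m+D)$ elements. Lemma~\ref{sparse}(i) with $x=CD\log(n/D)$ and \eqref{upper} give $n|\cG(\theta)|\le CD\log(n/D)$. This proves item (iii).
\end{proof}

\end{document}
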